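\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}[1]{\lVert #1\rVert_{\square}}
\newcommand{\fn}[1]{\lVert #1\rVert_{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\baseergm}{BaseERGM}
\DeclareMathOperator{\cutergm}{CutERGM}
\DeclareMathOperator{\isingergm}{IsingERGM}

\title{When ERGMs are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
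We locate the computational thresholds of the exponential random graph model (ERGM) that has a separate weight for each edge and one common weight for triangles. Bannister, Devanny, and Eppstein proved this model intractable on $n$ vertices using a triangle weight of $-\Omega(n^4)$. We show that its complexity changes at the triangle weights $-8/n$ and $4/n$. Let the triangle weight be $b/n$ for a constant $b$. For $b<-8$, it is $\cc{NP}$-hard to approximate the partition function within a factor of $\exp(n^{2-\varepsilon})$, even with bounded edge weights, and no efficient sampler comes within total variation distance $1-n^{-O(1)}$ of the model unless $\cc{RP}=\cc{NP}$. For $-8<b<4$, there are a fully polynomial randomized approximation scheme and a polynomial time sampler for all edge weights. For $b>4$, approximating the partition function is equivalent to approximately counting independent sets in bipartite graphs.
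\end{abstract}

\section{Introduction}

An \emph{exponential random graph model} (ERGM) assigns to each graph on a fixed vertex set a probability proportional to the exponential of a weighted sum of its features. The standard features in the study of social networks are edges and triangles~\cite{FS}. The weight of an edge expresses the affinity between two particular people, and the weight shared by all triangles expresses how a common friend affects the chance of a tie. To use such a model one must be able to draw graphs from it and to estimate its normalizing constant, the \emph{partition function}.

Bannister, Devanny, and Eppstein~\cite{BDE} showed that both tasks are intractable in the worst case. Unless $\cc{P}=\cc{NP}$ the partition function cannot be approximated within $2^{\mathrm{poly}(n)}$, and unless $\cc{RP}=\cc{NP}$ the model cannot be sampled. Their reduction forbids triangles by giving them weight $-\Omega(n^4)$. The probabilistic theory of dense ERGMs concerns far smaller triangle weights, of the form $b/n$, for which edges and triangles contribute on the same scale~\cite{CD,EG}. At this scale Dobrushin's condition shows that Glauber dynamics, the Markov chain that resamples one edge at a time, mixes rapidly when $|b|<2$. For equal edge weights and $b>0$, Bhamidi, Bresler, and Sly~\cite{BBS} identified regimes of fast and of exponentially slow mixing, and Bresler, Nagaraj, and Nichani~\cite{BNN} obtained samplers in the slow regime from suitable starting states. Magnanini~\cite{Mag} determined the limiting free energy when the weights depend on a bounded number of vertex types. These results do not say at which triangle weight the model of~\cite{BDE} becomes hard.

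We answer this question for both signs of the weight. For a fixed rational $b$ and triangle weight $b/n$, we prove the following.
\begin{itemize}
\item If $b<-8$, then unless $\cc{P}=\cc{NP}$ no polynomial time algorithm approximates the partition function within $\exp(n^{2-\varepsilon})$, for any $\varepsilon>0$. Unless $\cc{RP}=\cc{NP}$, no polynomial time sampler comes within total variation distance $1-n^{-C}$ of the model, for any $C$. Five constant edge weights suffice (Theorem~\ref{thm:np}).
\item If $b>4$, then approximating the partition function is equivalent to approximating \prob{\#BIS}, the number of independent sets in a bipartite graph. Edge weights of magnitude $O(\log n)$ suffice for hardness (Theorem~\ref{thm:bis}).
\item If $-8<b<4$, then for arbitrary edge weights the partition function can be approximated, and the model sampled, with error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$ (Theorem~\ref{thm:alg}).
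\end{itemize}

The first result lowers the magnitude of the triangle weight needed in~\cite{BDE} from $\Omega(n^4)$ to $(8+\varepsilon)/n$, and by the third the constant $8$ cannot be reduced unless $\cc{RP}=\cc{NP}$. The exponent $2$ in the ratio is also optimal at this scale, because ignoring the triangles gives an approximation within $\exp(|b|n^2/6)$. The threshold $4$ is not the point at which the model first has a phase transition. That happens at $b=27/8$~\cite{RY}, and for every larger $b$ there are edge weights for which Glauber dynamics takes exponential time~\cite{BBS}.

The two constants have a common source. Once the rest of the graph is fixed, the edges at one vertex form an Ising model whose interaction matrix is $b/n$ times an adjacency matrix. The eigenvalues of an adjacency matrix lie in $[-n/2,n]$, and a $0$-$1$ variable has variance at most $1/4$. So the edges at one vertex can have two phases when $\max(b,-b/2)>4$, and our reductions then store a bit in each of many vertices. When $\max(b,-b/2)<4$, we show that the only instability is in the edge densities between boundedly many vertex classes, which an algorithm can enumerate.

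Several of our tools come from work on spin systems. Reductions from gadgets with two phases follow Sly~\cite{Sly}. Galanis, Kalavasis, and Kandiros~\cite{GKK} used Curie--Weiss gadgets to prove that the spectral condition of~\cite{EKZ} for Ising models is tight, and Goldberg and Jerrum~\cite{GJ} connected ferromagnets with local fields to \prob{\#BIS}. In an ERGM we cannot choose the interactions, so the gadgets and their wiring must be made from edge weights alone. Koehler, Lee, and Risteski~\cite{KLR} combined a search over a few unstable directions with Markov chains for Ising models. Our interaction is cubic, so its unstable directions depend on the graph being sampled, and the main step is to show that they can be found in advance. Our mixing estimate uses the Bochner method~\cite{BCDP} with a two-spin inequality, as Wang~\cite{Wang} did for quadratic interactions.

\section{Preliminaries}

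\paragraph{Exponential random graphs.}
Let $N=\binom n2$. We identify a graph on $n$ vertices with a vector $x\in\{0,1\}^N$ indexed by vertex pairs, and with its adjacency matrix $X$. It has $T(x)=\tr(X^3)/6$ triangles. Throughout, $b$ is a fixed rational number and $\beta=b/n$. Edge weights $h_e$ define
\[
H(x)=\sum_e h_ex_e+\beta T(x),\qquad Z=\sum_x e^{H(x)},\qquad \mu(x)=e^{H(x)}/Z.
\]
We use base $e$, whereas~\cite{BDE} uses base $2$. The function $\sig(t)=1/(1+e^{-t})$ is increasing and $\frac14$-Lipschitz. The probability that $uv$ is an edge, given all other pairs, is
\[
p_{uv}(x)=\sig\bigl(h_{uv}+\beta (X^2)_{uv}\bigr).
\]
For a function $g$ on $\{0,1\}^N$, let $\partial_eg$ be its value with $x_e=1$ minus its value with $x_e=0$. Asymptotic constants may depend on $b$, and $n$ is assumed sufficiently large. We write $y\pm z$ for a quantity within $z$ of $y$ when stating estimates.

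\paragraph{Computational problems.}
We will work with three problems.

\begin{problem} $b$-\prob{ERGM-PARTITION}

\textsc{Input:} rational weights $h_e$ for all pairs of $n$ vertices

\textsc{Output:} the partition function $Z$ with triangle weight $b/n$
\end{problem}

\begin{problem} \prob{CUBIC-MAX-CUT}

\textsc{Input:} a $3$-regular graph $G$

\textsc{Output:} the largest fraction $\mc(G)$ of the edges of $G$ that cross a cut
\end{problem}

\begin{problem} \prob{\#BIS}

\textsc{Input:} a bipartite graph $G$

\textsc{Output:} the number of independent sets in $G$
\end{problem}

There is a constant $\rho>0$ for which it is $\cc{NP}$-hard, given a $3$-regular graph $G$ and a rational $t$, to distinguish $\mc(G)\ge t+2\rho$ from $\mc(G)\le t$~\cite{BK}.

A \emph{fully polynomial randomized approximation scheme} (FPRAS) for $Z$ finds $\log Z$ within $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. A \emph{fully polynomial sampler} achieves total variation distance $\varepsilon$ in such time. Two counting problems are \emph{equivalent} if each has an approximation-preserving reduction to the other~\cite{DGGJ}. In that case both have an FPRAS or neither does. No FPRAS is known for \prob{\#BIS}.

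\paragraph{Basic estimates.}
To \emph{freeze} a pair with strength $L$ is to give it weight at least $L$, if we intend it to be an edge, or at most $-L$, if we intend it not to be.

\begin{lemma}\label{lem:freeze}
Suppose some pairs are frozen with strength $L$, and fix the values of all other pairs. The sum of $e^H$ over the values of the frozen pairs is between $1$ and $\exp(n^2e^{|b|-L})$ times the term in which they have their intended values.
\end{lemma}
\begin{proof}
Each departure from an intended value lowers the edge term by at least $L$ and changes the triangle term by at most $|b|$. So the ratio is at most $(1+e^{|b|-L})^N$.
\end{proof}

The next lemma is an instance of Chatterjee's method for concentration inequalities~\cite{Cha}.

\begin{lemma}\label{lem:conc}
Let $\Gamma$ be a set of pairs and $S=\sum_{e\in\Gamma}w_e(x_e-p_e(x))$, where $|w_e|\le1$. For all edge weights and all $0<t\le1$,
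\[
\mu\bigl(|S|\ge t|\Gamma|\bigr)\le 2\exp\bigl(-t^2|\Gamma|/(2+|b|)\bigr).
\]
\end{lemma}
\begin{proof}
Flipping one pair changes fewer than $2n$ of the $p_e$, each by at most $|b|/(4n)$. So it changes $S$ by at most $\Lambda=1+|b|/2$. For $0\le\theta\le1/\Lambda$, the function $g=e^{\theta S}$ therefore satisfies $|\partial_eg|\le2\theta\Lambda g$. Conditioning on the pairs other than $e$ gives
\[
\E[Sg]=\sum_{e\in\Gamma}w_e\,\E[p_e(1-p_e)\partial_eg]\le\tfrac12\theta\Lambda|\Gamma|\,\E g.
\]
Integrating in $\theta$ yields $\log\E e^{\theta S}\le\theta^2\Lambda|\Gamma|/4$. Apply Markov's inequality with $\theta=t/\Lambda$, and repeat for $-S$.
\end{proof}

Both reductions use the Curie--Weiss function
\[
\varphi_\lambda(s)=\Ent(\tfrac12+s)+\tfrac12\lambda s^2,\qquad |s|\le\tfrac12,
\]
where $\Ent(p)=-p\log p-(1-p)\log(1-p)$. Its derivative $\lambda s-2\artanh(2s)$ is odd, is strictly concave on $(0,\frac12)$, and has slope $\lambda-4$ at zero. For $\lambda>4$ the derivative thus has a unique positive root $a=a(\lambda)<\frac12$, which is simple and continuous in $\lambda$. It follows that
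\begin{equation}\label{eq:cw}
\varphi_\lambda(s)\le\varphi_\lambda(a)-c\,(|s|-a)^2,
\end{equation}
with one constant $c>0$ for all $\lambda$ in any compact subset of $(4,\infty)$.

We also use $\log\binom md=m\Ent(d/m)+O(\log m)$ and Hoeffding's inequality for sampling without replacement~\cite{Hoe}. The latter says that independent uniform subsets of an $m$-set, of sizes $d$ and $d'$, share $dd'/m\pm tm$ elements with probability at least $1-2e^{-2t^2m}$.

\section{Inapproximability}

In this section $b<-8$. We first build an ERGM in which a set $A$ of vertices splits at random into two nearly equal groups, with edges more likely between the groups than within them. A small change of weights then favors the splits that are large cuts of a given graph.

Fix $\alpha_0\in(0,1)$ with $|b|(1-\alpha_0)>8$. We will choose constants $\delta\in(0,1)$, $\alpha\le\alpha_0$, $L$, and $\tau$, in this order. Constants hidden in $O(\sqrt\delta)$ depend only on $b$.

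\begin{definition}
The vertices of $\baseergm(n)$ form three sets $A$, $B_+$, and $B_-$, where $|A|=\ell=\alpha n$ is even and $|B_+|=|B_-|=m=(1-\alpha)n/2$. Let $B=B_+\cup B_-$ and $\lambda=|\beta|m=|b|(1-\alpha)/2$. Pairs inside $A$ have weight $0$, and pairs between $A$ and $B$ have weight $\lambda/2$. Pairs between $B_+$ and $B_-$ have weight $L$, and the other pairs in $B$ have weight $-L$. We call its distribution $\mu_0$ and its partition function $Z_0$.
\end{definition}

Whatever $\alpha$ is, $\lambda$ lies in the compact interval $[|b|(1-\alpha_0)/2,\,|b|/2]\subset(4,\infty)$. Put
\[
a=a(\lambda),\qquad \omega_+=-\lambda(\tfrac12+2a^2),\qquad \omega_-=-\lambda(\tfrac12-2a^2).
\]
Then $-|b|\le\omega_+<\omega_-<0$, and $\omega_--\omega_+$ is bounded below by a positive constant depending only on $b$.

The \emph{row} of $u\in A$ is its set of neighbors in $B$. If the row has $d_+$ elements in $B_+$ and $d_-$ in $B_-$, the \emph{spin} $\sigma_u$ is $+1$ when $d_+\ge d_-$ and $-1$ otherwise. Let $\nu$ be the distribution in which the rows are independent, each with probability proportional to
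\[
\exp\bigl(\tfrac\lambda2(d_++d_-)+\beta d_+d_-\bigr)\ \propto\ \exp\bigl(-\tfrac\lambda m(d_+-\tfrac m2)(d_--\tfrac m2)\bigr).
\]
Let $c_{uv}$ be the size of the intersection of the rows of $u$ and $v$. A pair $uv$ in $A$ is \emph{bad} if $|\beta c_{uv}-\omega_{\sigma_u\sigma_v}|>\delta$.

\begin{lemma}\label{lem:rows}
Under $\nu$, each spin takes each value with probability at least $1/3$, and each pair is bad with probability at most $e^{-c_1n}$. Here $c_1>0$ depends on $b$ and $\delta$ but not on $\alpha$.
\end{lemma}
\begin{proof}
Write $d_+=(\frac12+s)m$ and $d_-=(\frac12-s')m$. The probability of $(s,s')$ is proportional to
\[
\exp\Bigl(m\bigl[\varphi_\lambda(s)+\varphi_\lambda(s')-\tfrac\lambda2(s-s')^2\bigr]+O(\log m)\Bigr).
\]
By~\eqref{eq:cw}, $(s,s')$ is within any fixed distance of $(a,a)$ or $(-a,-a)$ except with probability $e^{-\Omega(n)}$, uniformly in $\alpha\le\alpha_0$. The two cases have opposite spins and are equally likely.

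Given $d_+$ and $d_-$, the two parts of a row are independent uniform subsets. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, the ratio $c_{uv}/m$ is within $\delta/\lambda$ of
\[
(\tfrac12+a\sigma_u)(\tfrac12+a\sigma_v)+(\tfrac12-a\sigma_u)(\tfrac12-a\sigma_v)=\tfrac12+2a^2\sigma_u\sigma_v.
\]
Multiplying by $\beta m=-\lambda$ completes the proof.
\end{proof}

Now choose $\alpha\le\min(\alpha_0,\ \delta/|b|,\ c_1\delta/8)$ to be the reciprocal of an integer, and choose an integer $L$ with $e^{|b|-L}\le\delta\alpha^2$. Call the rows \emph{orderly} if some set of at most $2\delta\ell$ vertices meets every bad pair.

\begin{lemma}\label{lem:base}
There are constants $C_0$, depending only on $b$, and $c_2>0$ with the following property. With $\mu_0$-probability at least $1-e^{-c_2n^2}$, the rows are orderly and $|\sum_u\sigma_u|\le C_0\sqrt\delta\,\ell$.
\end{lemma}
\begin{proof}
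We compute the distribution of the collection $z$ of all rows. By Lemma~\ref{lem:freeze}, fixing the graph on $B$ to be complete bipartite changes the logarithm of the total weight of $z$ by at most $\delta\ell^2$. Ignoring the triangles inside $A$ changes it by at most $|\beta|\ell^3\le\delta\ell^2$. After these changes, the triangles with one vertex in $A$ are accounted for by $\nu$, and the pairs inside $A$ can be summed out independently. Thus
\begin{equation}\label{eq:marginal}
\mu_0(z)\propto\nu(z)\exp\bigl(U(z)\pm2\delta\ell^2\bigr),\qquad U(z)=\sum_{uv\subset A}\log(1+e^{\beta c_{uv}})\in[0,\ell^2].
\end{equation}

If $z$ is not orderly, any maximal matching of bad pairs has more than $\delta\ell$ edges. There are at most $n^n$ matchings, and disjoint pairs are independent under $\nu$. Hence
\begin{equation}\label{eq:disorder}
\nu(\text{not orderly})\le n^ne^{-c_1n\delta\ell}\le n^ne^{-8\ell^2}.
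\end{equation}

On $t\le0$, the function $\log(1+e^t)$ is $1$-Lipschitz with values in $[0,\log2]$. So for orderly $z$, replacing each $\beta c_{uv}$ by $\omega_{\sigma_u\sigma_v}$ changes $U$ by at most $\delta\ell^2/2+2\delta\ell^2\log 2\le2\delta\ell^2$. Write $\log(1+e^{\omega_{\sigma_u\sigma_v}})=u_0-u_1\sigma_u\sigma_v$. Both coefficients are positive, and $u_1$ is bounded below in terms of $b$. For orderly $z$ we obtain
\[
U(z)=U_0-\frac{u_1}2\Bigl(\sum_u\sigma_u\Bigr)^2\pm2\delta\ell^2,
\]
where $U_0\ge0$ does not depend on $z$.

By Lemma~\ref{lem:rows} and~\eqref{eq:disorder}, orderly rows with $\sum_u\sigma_u=0$ have $\nu$-probability at least $4^{-\ell}$. So the normalizing constant in~\eqref{eq:marginal} is at least $4^{-\ell}e^{U_0-4\delta\ell^2}$. Consequently, orderly rows with $\frac{u_1}2(\sum_u\sigma_u)^2>9\delta\ell^2$ have $\mu_0$-probability at most $4^\ell e^{-\delta\ell^2}$. Rows that are not orderly have $\mu_0$-probability at most $4^\ell n^ne^{(1+6\delta-8)\ell^2}$. Both bounds are $e^{-\Omega(n^2)}$.
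\end{proof}

Choose a rational $\tau>0$ with $2\tau\le\min(c_2,\ \delta^2/(2+|b|))$.

\begin{definition}
Let $G$ be a $3$-regular graph on $k$ vertices, let $D\ge2$ be a fixed integer, and let $n=2k^D/\alpha$. Divide $A$ into $k$ equal groups, one for each vertex of $G$, and let $\Gamma$ consist of all pairs whose groups are adjacent in $G$. We obtain $\cutergm(G)$ from $\baseergm(n)$ by raising the weight of every pair in $\Gamma$ to $\tau$. We call its distribution $\mu_1$ and its partition function $Z_1$.
\end{definition}

The graph $\Gamma$ is regular and has $|\Gamma|=3\ell^2/(2k)=\Theta(n^{2-1/D})$ edges. Let $\cut(\sigma)$ be the fraction of them whose ends have opposite spins. Choosing one random vertex from each group shows that $\cut(\sigma)\le\mc(G)$ for every $\sigma$. Put $q_+=\sig(\omega_+)$ and $q_-=\sig(\omega_-)$. The difference $q_--q_+$ is positive and bounded below in terms of $b$.

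\begin{lemma}\label{lem:cut}
Suppose $G$ has a maximum cut with equal sides. For large $k$,
\[
\frac{\log(Z_1/Z_0)}{\tau|\Gamma|}=q_++(q_--q_+)\mc(G)\pm O(\sqrt\delta).
\]
Moreover, $\cut(\sigma)\ge\mc(G)-O(\sqrt\delta)$ with $\mu_1$-probability $1-e^{-\Omega(|\Gamma|)}$.
\end{lemma}
\begin{proof}
Let $Y=\sum_{e\in\Gamma}x_e$, so that $Z_1/Z_0=\E_{\mu_0}e^{\tau Y}\ge 1$. Let $y^*=q_++(q_--q_+)\mc(G)$. Call a graph \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:base} and $|Y-\sum_{e\in\Gamma}p_e(x)|\le\delta|\Gamma|$, with $p_e$ taken in $\mu_0$. By Lemmas~\ref{lem:conc} and~\ref{lem:base}, the other graphs have $\mu_0$-probability at most $3e^{-2\tau|\Gamma|}$. They contribute at most $3e^{-\tau|\Gamma|}$ to $Z_1/Z_0$.

Consider a good graph. Since $\Gamma$ is regular, at most $4\delta|\Gamma|$ of its pairs are bad. For any other $uv\in\Gamma$, the common neighbors in $A$ change the argument of $\sig$ by at most $|\beta|\ell\le\delta$, so $p_{uv}=q_{\sigma_u\sigma_v}\pm\delta/2$. Therefore
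\begin{equation}\label{eq:Y}
Y/|\Gamma|=q_++(q_--q_+)\cut(\sigma)\pm6\delta.
\end{equation}
This gives $Z_1/Z_0\le e^{\tau|\Gamma|(y^*+6\delta)}+3e^{-\tau|\Gamma|}$, which is the required upper bound.

For the lower bound, Lemma~\ref{lem:base} provides a spin vector with $|\sum_u\sigma_u|\le C_0\sqrt\delta\,\ell$ and $\mu_0$-probability at least $2^{-\ell-1}$. Every rearrangement of it has the same probability, because $\mu_0$ is invariant under permutations of $A$. Some rearrangement $\sigma^*$ differs in $O(\sqrt\delta\,\ell)$ places from the spin vector of a maximum cut of $G$ with equal sides. By regularity, $\cut(\sigma^*)\ge\mc(G)-O(\sqrt\delta)$. As $\ell=o(|\Gamma|)$, the good graphs with spins $\sigma^*$ have probability at least $2^{-\ell-2}$. Now~\eqref{eq:Y} gives
\[
Z_1/Z_0\ge2^{-\ell-2}\exp\bigl(\tau|\Gamma|(y^*-O(\sqrt\delta))\bigr),
\]
and the factor $2^{-\ell-2}$ can be absorbed into the error term.

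Finally, by~\eqref{eq:Y}, the good graphs with $\cut(\sigma)<\mc(G)-C_1\sqrt\delta$ contribute at most
\[
\exp\bigl(\tau|\Gamma|(y^*-(q_--q_+)C_1\sqrt\delta+6\delta)\bigr)
\]
to $Z_1/Z_0$. For $C_1$ large in terms of $b$, this is an $e^{-\Omega(|\Gamma|)}$ fraction of the total. So is the contribution of the graphs that are not good.
\end{proof}

\begin{theorem}\label{thm:np}
For every $b<-8$ there is a set of five rational numbers such that the following hold for ERGMs with triangle weight $b/n$ and all edge weights in this set.
\begin{enumerate}
\item For every $\varepsilon>0$, it is $\cc{NP}$-hard to approximate $Z$ within a factor of $\exp(n^{2-\varepsilon})$.
\item For every $C>0$, a randomized polynomial time algorithm whose output is within total variation distance $1-n^{-C}$ of $\mu$ would imply $\cc{RP}=\cc{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\delta$ so that the first error term in Lemma~\ref{lem:cut} is at most $(q_--q_+)\rho/2$ and the second is at most $\rho$. This fixes the five weights $0$, $\tau$, $\lambda/2$, $L$, and $-L$, independently of $D$. Let $(G,t)$ be an instance of the gap version of \prob{CUBIC-MAX-CUT}. Replacing $G$ by two disjoint copies preserves $\mc(G)$ and provides a maximum cut with equal sides.

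For the first claim, take $D>1/\varepsilon$, so that $n^{2-\varepsilon}=o(|\Gamma|)$. By Lemma~\ref{lem:cut}, approximations to $Z_0$ and $Z_1$ determine $\mc(G)$ within $\rho/2+o(1)$. This decides the instance.

For the second claim, run the sampler on $\cutergm(G)$ and accept if $\cut(\sigma)>t$. If $\mc(G)\le t$, we never accept. If $\mc(G)\ge t+2\rho$, we accept with probability at least $n^{-C}-e^{-\Omega(|\Gamma|)}$. Repeating $O(n^C)$ times gives an $\cc{RP}$ algorithm.
\end{proof}

\section{Hardness for positive weights}

In this section $b>4$, the sign that corresponds to triadic closure. A vertex now acquires two phases from its edges to a large clique. Put $a=a(b)$, $r_-=\frac12-a$, and $r_+=\frac12+a$. For a graph $F$ on a set $A$ of $k$ vertices and a vector $\theta\in\mathbb R^A$, we will simulate the Ising partition function
\[
I(F,\theta)=\sum_{r\in\{r_-,r_+\}^A}\exp\Bigl(\sum_u\theta_ur_u+b\sum_{uv\in F}r_ur_v\Bigr).
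\]

\begin{definition}
Let $K=k^2+\sum_u|\theta_u|$, and let $n\ge K^8$ be such that $m=n-k$ is odd. The vertices of $\isingergm(F,\theta,n)$ are $A$ and a set $B$ of $m$ further vertices. With strength $\lceil b+3\log n\rceil$, we freeze the graph on $A$ to be $F$ and the graph on $B$ to be complete. Each pair from $u\in A$ to $B$ has weight $-\beta(m-1)/2+\theta_u/m$.
\end{definition}

All these weights are $O(\log n)$. Rounding them to within $n^{-3}$ changes $Z$ by a factor of $1+O(1/n)$, so we may treat $\theta$ as real.

\begin{lemma}\label{lem:ising}
The partition function of $\isingergm(F,\theta,n)$ is
\[
\bigl(1+O(n^{-1/8})\bigr)\,e^{\beta(\binom m3+T(F))}\,(R/2)^k\,I(F,\theta),\qquad\text{where } R=\sum_{d=0}^m\binom md e^{\beta d(d-m)/2}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:freeze}, we may give the frozen pairs their intended values at the cost of a factor of $1+O(1/n)$. Define rows and $c_{uv}$ as before, and let $d_u$ be the size of the row of $u$. This row and the triangles formed by $u$ with two vertices of $B$ have total weight $\beta d_u(d_u-m)/2+\theta_ud_u/m$. Let $\nu$ make the rows independent, with probability $e^{\beta d(d-m)/2}/R$ for each row of size $d$. Then
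\[
Z=\bigl(1+O(1/n)\bigr)\,e^{\beta(\binom m3+T(F))}R^k\ \E_\nu\exp\Bigl(\sum_u\theta_ud_u/m+\beta\sum_{uv\in F}c_{uv}\Bigr).
\]

Set $r_u=r_+$ if $d_u>m/2$ and $r_u=r_-$ otherwise. By the symmetry $d\leftrightarrow m-d$, the vector $r$ is exactly uniform. The probability that $d_u=(\frac12+s)m$ is proportional to $\exp(m\varphi_b(s)+O(k+\log n))$, and $k\le n^{1/16}$. So~\eqref{eq:cw} and Hoeffding's inequality show that, except with probability $e^{-\Omega(\sqrt n)}$,
\[
d_u/m=r_u+O(n^{-1/4})\quad\text{and}\quad\beta c_{uv}=br_ur_v+O(n^{-1/4})\qquad\text{for all }u\ne v.
\]
In that case the exponent in the expectation is within $O(Kn^{-1/4})=O(n^{-1/8})$ of the exponent for $r$ in $I(F,\theta)$. Both exponents always have magnitude $O(K)$, so the exceptional event causes a relative error of at most $e^{O(K)-\Omega(\sqrt n)}$. The expectation is therefore $(1+O(n^{-1/8}))2^{-k}I(F,\theta)$.
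\end{proof}

\begin{theorem}\label{thm:bis}
For every $b>4$, the problem $b$-\prob{ERGM-PARTITION} is equivalent to \prob{\#BIS}, and it remains so when the edge weights have magnitude $O(\log n)$. A fully polynomial sampler for the ERGMs with triangle weight $b/n$ would give an FPRAS for \prob{\#BIS}.
\end{theorem}
\begin{proof}
Substitute $r_u=r_-+2ay_u$ with $y_u\in\{0,1\}$. Up to an explicit factor, $I(F,\theta)$ becomes
\[
\sum_y\exp\Bigl(\sum_u\vartheta_uy_u+J\sum_{uv\in F}y_uy_v\Bigr),\qquad J=4a^2b,\quad \vartheta_u=2a\bigl(\theta_u+br_-\deg_F u\bigr),
\]
and we may choose the fields $\vartheta_u$ freely.

Let $G$ be a bipartite graph with sides $U$ and $V$. Form $F$ by replacing each edge with $t$ paths of length two, whose middle vertices have field $0$. Summing out a middle vertex between $u$ and $v$ gives
\[
1+e^{J(y_u+y_v)}=2e^{J_1(y_u+y_v)+J_2y_uy_v},\qquad J_1=\log\frac{1+e^J}2,\quad J_2=\log\frac{2(1+e^{2J})}{(1+e^J)^2}>0.
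\]
Give $u\in U$ the field $-t(J_1+J_2)\deg_Gu$, and give $v\in V$ the field $-tJ_1\deg_Gv$. Up to an explicit factor, the sum is now
\[
\sum_{y\in\{0,1\}^{U\cup V}}\ \prod_{uv\in G,\ u\in U}e^{-tJ_2y_u(1-y_v)}.
\]
A term equals $1$ if $\{u\in U:y_u=1\}\cup\{v\in V:y_v=0\}$ is independent, and is at most $e^{-tJ_2}$ otherwise. For a suitable $t=O(|U|+|V|+\log(1/\varepsilon))$, the sum is within $\varepsilon$ of the number of independent sets. Lemma~\ref{lem:ising} with $n\ge(K/\varepsilon)^8$ completes the reduction from \prob{\#BIS}. The constant $a$ and the explicit factors can all be computed to the necessary precision in polynomial time.

For the converse, Lemma~\ref{lem:freeze} lets us truncate the edge weights to magnitude $b+\log(n^2/\varepsilon)$, which changes $Z$ by an explicit factor times $1+O(\varepsilon)$. Expand
\[
e^{\beta T(x)}=\prod_{\{u,v,w\}}\bigl(1+(e^\beta-1)x_{uv}x_{vw}x_{uw}\bigr).
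\]
A nonzero term of the resulting sum for $Z$ is specified by a set of absent pairs and a set of triples that contain no absent pair. Thus $Ze^{-\sum_eh_e}$ is a weighted count of the independent sets in the bipartite incidence graph of pairs and triples. A pair $e$ has weight $e^{-h_e}$, and a triple has weight $e^\beta-1>0$.

These weights can be simulated without leaving the class of bipartite graphs. Replacing a vertex with $j$ nonadjacent twins gives it weight $2^j-1$. Joining all the twins to the center of a new star with $i\ge0$ leaves divides this weight by $1+2^{-i}$, and multiplies the whole count by $2^i+1$. Choose the least $j$ for which $2^j-1$ is at least the desired weight, and add stars greedily for $i=0,1,\dots,i_0$ without going below that weight. The logarithm of the weight is then correct within $2^{-i_0}$. Taking $i_0=O(\log(n/\varepsilon))$ gives a \prob{\#BIS} instance of polynomial size that determines $Z$ within a factor of $1+O(\varepsilon)$.

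Finally, by Lemma~\ref{lem:freeze}, a sampler for all edge weights can also sample with any set of pairs held fixed. The standard reduction from counting to sampling~\cite{JVV} then gives an FPRAS for $Z$, and hence for \prob{\#BIS}.
\end{proof}

\section{Trichotomy}

We now show that both thresholds are sharp. In this section $-8<b<4$, so that
\[
\kappa=\max(b,-b/2)\in[0,4).
\]
Let $W$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. Splitting a vector $z$ into its positive and negative parts gives $-\|z\|_1^2/2\le z^TWz\le\|z\|_1^2$. Writing $|z|$ for the Euclidean norm, we have $\|z\|_1^2\le n|z|^2$, and so
\begin{equation}\label{eq:kappa}
\beta\,z^TWz\le\kappa|z|^2.
\end{equation}

We use this inequality twice. It first yields one vertex partition that describes almost every graph drawn from the ERGM. It then shows that Glauber dynamics mixes rapidly once we penalize departures from given edge densities between the classes of that partition.

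\paragraph{A common partition.}
Let $\fn{\cdot}$ be the Frobenius norm, and define the normalized cut norm by
\[
\cn A=n^{-2}\max_{S,S'}\Bigl|\sum_{u\in S,\,v\in S'}A_{uv}\Bigr|\le\fn A/n.
\]
For $y,z\in[-1,1]^n$ we have $|y^TAz|\le4n^2\cn A$. If $A$ and $B$ have entries in $[-1,1]$, applying this to each column $z$ of $B$, with $y=Az/n$, gives
\begin{equation}\label{eq:product}
\fn{AB}^2\le4n^4\cn A.
\end{equation}
We represent a vertex partition by the orthogonal projection $P$ that averages a vector over each class. Then $PAP$ averages $A$ over each block, and $\cn{PAP}\le\cn A$.

We use the weak regularity lemma of Frieze and Kannan~\cite{FK} in its deterministic form~\cite{AN,FLZ}. For fixed $\xi>0$, given a symmetric matrix $A$ with entries in $[0,1]$, it finds in polynomial time a partition with $\cn{A-PAP}\le\xi$ and with a number of classes bounded in terms of $\xi$.

The same can be done for a constant number of matrices at once, with all classes of size at least $\sqrt n$. Apply the lemma to each matrix with error $\xi/3$, take the common refinement, and merge the classes smaller than $\sqrt n$ into the largest class. The merging affects $O(\sqrt n)$ vertices, so each $A$ is within $\xi/3+o(1)$ of some matrix $A'=PA'P$. Then $\cn{A-PAP}\le2\cn{A-A'}\le\xi$.

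\begin{lemma}\label{lem:partition}
For every $\eta>0$ there are constants $q$ and $c>0$ with the following property. Given any edge weights, we can find in polynomial time a partition into at most $q$ classes, each of size at least $\sqrt n$, such that
\[
\mu\bigl(\tr(X-PXP)^4>\eta n^4\bigr)\le e^{-cn^2}.
\]
\end{lemma}
\begin{proof}
Let $\delta>0$ be a small constant, let $d=\lceil\delta^{-2}\rceil$, and put $h_{uu}=0$. For $0\le j\le d$, let $S_j$ be the matrix with entries $\sig(h_{uv}+bj/d)$. Find a partition as above with $\cn{S_j-PS_jP}\le3^{-d}\delta$ for every $j$. Let $g_{uv}(t)$ be the average of $\sig(h_{u'v'}+t)$ over all $u'$ in the class of $u$ and $v'$ in the class of $v$. This function is increasing and $\frac14$-Lipschitz, and it depends only on the two classes.

Given a graph $X$, define three symmetric matrices with entries in $[0,1]$:
\[
D=X^2/n,\qquad \widehat X_{uv}=\sig(h_{uv}+bD_{uv}),\qquad W_{uv}=g_{uv}(bD_{uv}).
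\]
The off-diagonal entries of $\widehat X$ are the $p_e(x)$. Lemma~\ref{lem:conc} with $t=\delta/2$, and a union bound over the $4^n$ choices of $S$ and $S'$, show that $\cn{X-\widehat X}\le\delta$ except with probability $e^{-cn^2}$. Assume that this bound holds.

We first compare $\widehat X$ with $W$. A $2$-Lipschitz function on $[0,1]$ is within $1/\sqrt d\le\delta$ of its Bernstein polynomial of degree $d$. We apply this to $\sig(h_{uv}+bt)$ and $g_{uv}(bt)$, and find that $(\widehat X-W)_{uv}$ is within $2\delta$ of
\begin{equation}\label{eq:bernstein}
\sum_{j=0}^d\binom dj(S_j-PS_jP)_{uv}\,D_{uv}^j(1-D_{uv})^{d-j}.
\end{equation}
The matrix $D$ is the average of the matrices $X_wX_w^T$, where the columns $X_w$ of $X$ are $0$-$1$ vectors. So entrywise multiplication by $D_{uv}$ does not increase the cut norm, and entrywise multiplication by $1-D_{uv}$ at most doubles it. The matrix~\eqref{eq:bernstein} thus has cut norm at most $\sum_j\binom dj2^{d-j}3^{-d}\delta=\delta$. Hence $\cn{X-W}\le4\delta$. Since $X^2-W^2=(X-W)X+W(X-W)$, it follows from~\eqref{eq:product} that the matrix $E=D-W^2/n$ satisfies $\fn E\le8n\sqrt\delta$.

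Next we show that $W$ is nearly constant on blocks. For $u$ and $u'$ in one class, consider the differences of columns
\[
z=W_u-W_{u'},\qquad z'=b(D_u-D_{u'})=\beta Wz+b(E_u-E_{u'}).
\]
The functions $g_{vu}$ and $g_{vu'}$ are equal, increasing, and $\frac14$-Lipschitz, so $z_vz'_v\ge4z_v^2$ for every $v$. With~\eqref{eq:kappa}, this gives
\[
4|z|^2\le z^Tz'\le\kappa|z|^2+8|z|\,|E_u-E_{u'}|,
\]
and therefore $|W_u-W_{u'}|\le\frac8{4-\kappa}|E_u-E_{u'}|$. Square this inequality, divide by twice the size of the class, and sum over all ordered pairs in a common class. The result is
\[
\fn{W-WP}\le\frac8{4-\kappa}\fn{E-EP}\le\frac{64n\sqrt\delta}{4-\kappa}.
\]
By symmetry of $W$ we have $\fn{W-PWP}\le2\fn{W-WP}$. Hence
\[
\cn{X-PXP}\le2\cn{X-W}+\cn{W-PWP}\le8\delta+\frac{128\sqrt\delta}{4-\kappa}.
\]
Choose $\delta$ so that this is at most $\eta/4$, and apply~\eqref{eq:product} with $A=B=X-PXP$.
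\end{proof}

\paragraph{A criterion for rapid mixing.}
For a function $f$ on $\{0,1\}^N$, let $J(x)$ be the symmetric matrix with entries $J_{ij}(x)=\partial_i\partial_jf(x)$ for $i\ne j$ and with zero diagonal. Glauber dynamics for $\pi\propto e^f$ picks a uniformly random coordinate and resamples it conditionally on the others. The following criterion follows the method of~\cite{BCDP,Wang}. We prove it in full because our $f$ will not be quadratic.

\begin{lemma}\label{lem:gap}
There is an absolute constant $C$ with the following property. Suppose that for all $x$ the eigenvalues of $J(x)$ are at most $\lambda$, where $\lambda\ge0$, and that $\sum_jJ_{ij}(x)^2\le\xi\le1$ for all $i$. Then Glauber dynamics has spectral gap at least $(1-\lambda/4-C\xi)/N$.
\end{lemma}
\begin{proof}
Let $\Delta_ig=g-\E[g\mid x_j,\ j\ne i]$, which is an orthogonal projection in $L^2(\pi)$, and let $\mathcal L=\sum_i\Delta_i$. The transition operator is $I-\mathcal L/N$. Let $v_i(x)\le\frac14$ be the conditional variance of $x_i$ given the other coordinates. Then
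\begin{equation}\label{eq:bochner}
\E[g\mathcal Lg]=\sum_i\E[v_i(\partial_ig)^2],\qquad \E[(\mathcal Lg)^2]=\E[g\mathcal Lg]+\sum_{i\ne j}\E[\Delta_ig\,\Delta_jg].
\end{equation}

Fix $i\ne j$ and condition on all other coordinates. Write $\pi_{st}$ for the probability that $(x_i,x_j)=(s,t)$, and $\pi_{s*}$ and $\pi_{*t}$ for its marginals. Put $\bar s=1-s$, $\bar t=1-t$, and $J=J_{ij}$. Let $A_t$ be the value of $\partial_ig$ at $x_j=t$, and $B_s$ the value of $\partial_jg$ at $x_i=s$, so that $A_1-A_0=B_1-B_0$. At $(s,t)$ we have
\[
\Delta_ig=(2s-1)\frac{\pi_{\bar st}}{\pi_{*t}}A_t,\qquad \Delta_jg=(2t-1)\frac{\pi_{s\bar t}}{\pi_{s*}}B_s.
\]
Define
\[
w=\frac{\pi_{00}\pi_{01}\pi_{10}\pi_{11}}{\pi_{0*}\pi_{1*}\pi_{*0}\pi_{*1}},\qquad \chi=\pi_{00}\pi_{11}-\pi_{01}\pi_{10}.
\]
Using $\pi_{\bar s*}\pi_{*\bar t}=\pi_{\bar s\bar t}-(-1)^{s+t}\chi$, we obtain the identity
\[
\E[\Delta_ig\,\Delta_jg]=\sum_{s,t}(-1)^{s+t}\,w\,\frac{\pi_{\bar s*}\pi_{*\bar t}}{\pi_{\bar s\bar t}}A_tB_s
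=w(A_1-A_0)^2-\sum_{s,t}\pi_{st}\,\frac{w\chi}{\pi_{st}\pi_{\bar s\bar t}}A_tB_s.
\]
Since $\pi_{00}\pi_{11}=e^J\pi_{01}\pi_{10}$, the ratio $\chi/(\pi_{st}\pi_{\bar s\bar t})$ is $e^J-1$ or $1-e^{-J}$. In both cases it is $J+O(J^2)$. Each conditional probability of one of the two coordinates is within a factor $e^{|J|}$ of its marginal probability. So $w=(1+O(|J|))v_iv_j$ at each of the four points, with an absolute implied constant. Dropping the square term and using $2v_iv_j|A_tB_s|\le v_iA_t^2+v_jB_s^2$, we get
\[
\E[\Delta_ig\,\Delta_jg]\ge-\E[J_{ij}\,v_i\partial_ig\;v_j\partial_jg]-\frac C2\,\E\bigl[J_{ij}^2\bigl(v_i(\partial_ig)^2+v_j(\partial_jg)^2\bigr)\bigr]
\]
for an absolute constant $C$.

Now remove the conditioning and sum over $i\ne j$. The vector $z_i=v_i\partial_ig$ satisfies $z^TJ(x)z\le\lambda|z|^2\le\frac\lambda4\sum_iv_i(\partial_ig)^2$. So~\eqref{eq:bochner} gives $\E[(\mathcal Lg)^2]\ge(1-\lambda/4-C\xi)\E[g\mathcal Lg]$. Applying this to eigenfunctions bounds every nonzero eigenvalue of $\mathcal L$ from below. The kernel of $\mathcal L$ consists of the constants, because $\pi$ is positive.
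\end{proof}

\paragraph{Penalized models.}
Set
\[
\gamma=\frac{4-\kappa}2,\qquad \eta=\frac12\Bigl(\frac\gamma{16}\Bigr)^4,\qquad \psi(r)=\frac2{\gamma\eta^3}\max(r-\eta,0)^4.
\]
The function $\psi$ is convex, nondecreasing, and three times continuously differentiable. It vanishes for $r\le\eta$, and $\psi'(r)\ge8/\gamma$ for $r\ge2\eta$. Let $P$ come from Lemma~\ref{lem:partition} for this $\eta$.

\begin{definition}
Let $\mathcal M$ be the set of matrices $PXP$, as $X$ ranges over all graphs. For $M\in\mathcal M$, the \emph{penalized model} has distribution $\pi_M=e^{H-\Phi_M}/Z_M$, where
\[
\Phi_M(x)=\fn{PXP-M}^2+n^2\psi\bigl(n^{-4}\tr(X-M)^4\bigr).
\]
\end{definition}

A member of $\mathcal M$ is determined by the numbers of edges within and between the classes. Thus $|\mathcal M|\le n^{2q^2}$, and we can list $\mathcal M$ in polynomial time.

\begin{lemma}\label{lem:penalized}
Glauber dynamics for $\pi_M$ has spectral gap $\Omega(1/N)$, uniformly over all edge weights and all $M\in\mathcal M$. The same holds after conditioning on the values of any set of pairs.
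\end{lemma}
\begin{proof}
The formula for $f=H-\Phi_M$ defines a function on the solid cube $[0,1]^N$. We bound its Hessian and then compare the Hessian with $J(x)$. Put $R=X-M$ and $r=n^{-4}\tr R^4$. The entries of $R$ lie in $[-1,1]$, so $0\le r\le1$.

\emph{The Hessian.} Let $y\in\mathbb R^N$, and let $Y$ be the corresponding symmetric matrix with zero diagonal, so that $\fn Y^2=2|y|^2$. The second derivative of $\tr R^4$ in the direction $y$ is $8\fn{RY}^2+4\tr(RYRY)\ge4\fn{RY}^2$. Since $\psi$ is convex and nondecreasing,
\begin{equation}\label{eq:hessian}
y^T\nabla^2f\,y\le\Bigl[\beta\tr(MY^2)-2\fn{PYP}^2\Bigr]+\Bigl[\beta\tr(RY^2)-\frac{4\psi'(r)}{n^2}\fn{RY}^2\Bigr].
\end{equation}

For the first bracket, let $Q=I-P$. We have $\fn{PY}^2=\fn{PYP}^2+\fn{PYQ}^2$ and $\fn Y^2\ge\fn{PYP}^2+2\fn{PYQ}^2$. As $M=PMP$, applying~\eqref{eq:kappa} to the columns of $PY$ gives
\[
\beta\tr(MY^2)=\beta\tr\bigl((PY)^TM(PY)\bigr)\le\kappa\fn{PY}^2\le\kappa|y|^2+\frac\kappa2\fn{PYP}^2.
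\]
So the first bracket is at most $\kappa|y|^2$.

For the second bracket, $\beta\tr(RY^2)\le\frac8n\fn{RY}\fn Y$. If $r\le2\eta$, the operator norm of $R$ is at most $\gamma n/16$, and this bound is at most $\gamma|y|^2$. If $r\ge2\eta$, then
\[
\frac8n\fn{RY}\fn Y\le\frac\gamma2\fn Y^2+\frac{32}{\gamma n^2}\fn{RY}^2\le\gamma|y|^2+\frac{4\psi'(r)}{n^2}\fn{RY}^2.
\]
In both cases the second bracket is at most $\gamma|y|^2$. By~\eqref{eq:hessian}, all eigenvalues of $\nabla^2f$ are at most $\kappa+\gamma=4-\gamma$.

\emph{The entries of the Hessian.} We treat the three nonlinear terms of $f$ separately. Let $\zeta_{ee'}=1/n$ if the pairs $e$ and $e'$ intersect or coincide, and $\zeta_{ee'}=1/n^2$ otherwise. Then $\sum_{e'}\zeta_{ee'}=O(1)$ and $\sum_{e'}\zeta_{ee'}^2=O(1/n)$.

The Hessian of $\beta T$ has zero diagonal. Its $(e,e')$ entry is $O(\zeta_{ee'})$ and depends on neither $x_e$ nor $x_{e'}$.

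The Hessian of $\fn{PXP-M}^2$ is constant. Its $(e,e')$ entry is $2\tr(PU_ePU_{e'})=4(PU_eP)_{e'}$, where $U_e$ is the adjacency matrix of the single edge $e$. All classes have size at least $\sqrt n$, so $\fn{PU_eP}\le2/\sqrt n$. Hence the diagonal entries $2\fn{PU_eP}^2$ are $O(1/n)$, as is the sum of squares in each row.

It remains to treat $\Psi=n^2\psi(r)$, for which we denote ordinary partial derivatives by subscripts. The trace of $R^4$ is a sum over closed walks of length four, with loops allowed. Of these walks, $O(n^2)$ use $e$, and $O(n)$ use it twice. For $e'\ne e$, the number that use both $e$ and $e'$ is $O(n^2\zeta_{ee'})$. The number that use $e$ twice and also use $e'$ is $O(1)$, and it is zero if $e$ and $e'$ are disjoint. Therefore
\[
r_e=O(n^{-2}),\qquad r_{ee'}=O(\zeta_{ee'}n^{-2})\ \text{ for all }e',\qquad r_{eee'}=O(\zeta_{ee'}n^{-3})\ \text{ for }e'\ne e.
\]
The first three derivatives of $\psi$ are bounded on $[0,1]$, so throughout the cube
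\begin{align*}
\Psi_{ee'}&=n^2(\psi''r_er_{e'}+\psi'r_{ee'})=O(\zeta_{ee'}),\\
\Psi_{eee'}&=n^2\bigl(\psi'''r_e^2r_{e'}+\psi''(2r_er_{ee'}+r_{ee}r_{e'})+\psi'r_{eee'}\bigr)=O(\zeta_{ee'}/n)\qquad(e'\ne e).
\end{align*}

\emph{The discrete differences.} For $e\ne e'$, the entry $J_{ee'}(x)$ is the average of the corresponding Hessian entry over the square through $x$ on which $x_e$ and $x_{e'}$ vary. The bounds above give $\sum_{e'}J_{ee'}(x)^2=O(1/n)$. They also show that the symmetric matrix $J(x)-\nabla^2f(x)$ has off-diagonal entries $O(\zeta_{ee'}/n)$ and diagonal entries $O(1/n)$. Its absolute row sums, and hence its operator norm, are $O(1/n)$.

Lemma~\ref{lem:gap} now gives a gap of at least $(\gamma/4-O(1/n))/N$. Conditioning replaces $J(x)$ by a principal submatrix, which preserves both hypotheses of that lemma.
\end{proof}

\begin{theorem}\label{thm:alg}
For every $-8<b<4$, there is an FPRAS for $b$-\prob{ERGM-PARTITION}, and there is a fully polynomial sampler for the ERGMs with triangle weight $b/n$ and arbitrary edge weights.
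\end{theorem}
\begin{proof}
Let $c$ be the constant of Lemma~\ref{lem:partition}. If $n$ is bounded or $\varepsilon<10e^{-cn^2}$, then $2^N$ is polynomial in $1/\varepsilon$ and we enumerate all graphs. Assume otherwise.

We can sample each $\pi_M$, with any set of pairs held fixed, in polynomial time. Start Glauber dynamics at the graph in which a free pair $e$ is present exactly when $h_e>0$. This graph maximizes the edge term, and the other terms of $H-\Phi_M$ are $O(n^2)$, so its probability is at least $e^{-O(n^2)}$. By Lemma~\ref{lem:penalized}, the chain is within total variation distance $\varepsilon'$ of stationarity after $O(n^2(n^2+\log(1/\varepsilon')))$ steps.

This also gives an FPRAS for $Z_M$, as in~\cite{JVV}. Fix the pairs one at a time to their empirically more likely values, obtaining a graph $x$. The product of the estimated conditional probabilities approximates $\pi_M(x)$, and $Z_M=e^{H(x)-\Phi_M(x)}/\pi_M(x)$. Taking medians of repeated runs makes the failure probability as small as needed.

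To recover the original ERGM, define
\[
w(x)=\sum_{M\in\mathcal M}e^{-\Phi_M(x)}\le|\mathcal M|,\qquad Z'=\sum_xe^{H(x)}\min(w(x),1),\qquad \mu'(x)=\frac{e^{H(x)}\min(w(x),1)}{Z'}.
\]
If $\tr(X-PXP)^4\le\eta n^4$, then the term $M=PXP$ shows that $w(x)\ge1$. By Lemma~\ref{lem:partition}, $(1-e^{-cn^2})Z\le Z'\le Z$, and $\mu'$ is within total variation distance $e^{-cn^2}\le\varepsilon/10$ of $\mu$.

Consider the following trial. Choose $M$ with probability proportional to $Z_M$, draw $x$ from $\pi_M$, and accept with probability $\min(1,1/w(x))$. The proposed graph has distribution proportional to $e^Hw$, so an accepted graph has distribution $\mu'$. The probability of acceptance is
\[
Z'\Big/\sum_MZ_M\ \ge\ 1/|\mathcal M|.
\]
We can implement a trial in polynomial time with total variation error at most a small constant times $\varepsilon/|\mathcal M|$. Then $O(|\mathcal M|\log(2/\varepsilon))$ trials produce a graph whose distribution is within $\varepsilon$ of $\mu$. Likewise, $O(|\mathcal M|/\varepsilon^2)$ trials estimate the acceptance probability with relative error $\varepsilon/4$. Multiplying by the estimate of $\sum_MZ_M$ gives the required approximation to $Z$.
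\end{proof}

\begin{theorem}\label{thm:trichotomy}
Let $b\notin\{-8,4\}$ be rational. Approximating $b$-\prob{ERGM-PARTITION} is $\cc{NP}$-hard if $b<-8$, can be done by an FPRAS if $-8<b<4$, and is equivalent to approximating \prob{\#BIS} if $b>4$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:np}, \ref{thm:bis}, and~\ref{thm:alg}.
\end{proof}

\section{Conclusion}

The intractability of ERGMs with edge and triangle features does not depend on extreme weights. It appears as soon as the triangle weight is $b/n$ with $b<-8$, already for bounded edge weights, and in the form of \prob{\#BIS}-hardness as soon as $b>4$. Between these values every choice of edge weights is tractable, including choices for which Glauber dynamics is exponentially slow.

We have not settled the endpoints $b=-8$ and $b=4$, and the exponent in our running time grows as $b$ approaches either of them. We also leave open whether the hardness for $b>4$ persists when the edge weights are bounded by a constant.

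\end{document}
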